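# A Short Proof of Identification in Path Dependent Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a path dependent structural equation model (PDSEM), an intervention may change both the values of variables and the sequence of states that a system visits. Srinivasan et al. (2020) gave a graphical condition for the resulting counterfactual law to be identified in the presence of hidden variables. Their argument rests on the general identification theory of mixed graphs. We prove necessity and sufficiency directly from the structural equations, without quoting any identification result. Sufficiency comes from one ratio of kernels. Necessity comes from expanding one product, which gives every observed and interventional distribution of two strictly positive models at once.

## 1 Introduction

Many processes pass through stages that have their own variables and their own causal structure. In a surgery, for instance, the choice of surgeon may affect both the result of a stage and whether that stage must be repeated. Srinivasan et al. (2020) introduced PDSEMs to describe such processes. Their main result (their Lemma 3) says that the counterfactual law of the trajectory is identified exactly when, in the initial graph and in each transition graph, every district of the untreated variables is intrinsic.

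Their proof unrolls the model along a sequence of states. It then invokes the ID algorithm (Shpitser and Pearl, 2006), its reformulation by fixing (Richardson et al., 2023), and an extension to conditional graphs (Sherman and Shpitser, 2018). Most of the work lies in these citations, especially for necessity.

The standard necessity argument extracts a *hedge*, a pair of nested forests with common roots, and places a parity model on each forest. It then analyzes the solutions of the parity equations before and after intervention (Shpitser and Pearl, 2006; see arXiv:2612.36892 for a recent version). These models are deterministic, so strict positivity needs further work (Huang and Valtorta, 2006; Kivva et al., 2022). For a PDSEM, the counterexample must also be realized in the given hidden variable graph, and must use the same mechanism each time a transition recurs.

In this paper, we replace this chain of results by three short lemmas about a single transition. The main one builds, for each of two nested vertex sets $\mathbf C=\mathbf D$ and $\mathbf C=\mathbf F$, a model in which
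$$p(\mathbf R\mid \mathrm{do}(\mathbf V\setminus\mathbf R))=m_{\mathbf R}\left(1+\tfrac12\,\mathbb I(\mathbf C\subseteq\mathbf R)\,\sigma_{\mathbf D}\right)\quad\text{for every }\mathbf R\subseteq \mathbf V.$$
Here $m_{\mathbf R}$ is a product distribution and $\sigma_{\mathbf D}$ is a product of signs. Positivity, agreement on the observed data and disagreement after intervention can all be read from this formula. The proof uses no spanning trees, root sets or counting of solutions. It also needs no d-separation, do-calculus, nested Markov property or unrolled graph.

Several ingredients come from earlier work:

- Lemma 1 is the calculus of c-factors of Tian and Pearl (2002), and Lemma 2 is the causal reading of fixing in Richardson et al. (2023). We reprove both.
- The set $\mathbf F$ is the reachable closure, whose relation to hedges is explained by Shpitser (2023).
- Our two models are noisy relatives of the parity models of Shpitser and Pearl (2006).
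- Evans (2018) perturbs around the uniform distribution and cancels a vertex by means of one of its children (Lemma 3.7 of the arXiv version), in order to compute the dimension of hidden variable models.
- Perturbations by products of random signs on bidirected edges also appear in arXiv:2612.42691 (Lemma S9), in a study of the napkin formula.

Our contribution is the closed form above and the short proof that it allows.

## 2 Background

We first describe the model for one transition. Observed variables have finite state spaces in the main text. Appendix B gives the small changes needed for countable and continuous variables. State spaces of hidden variables are unrestricted.

### 2.1 Causal Models With Hidden Variables

Consider a finite directed acyclic graph with observed vertices $\mathbf V$, hidden vertices $\mathbf H$, and parentless *fixed* vertices $\mathbf W$ that supply a context $\mathbf w$. A *model* makes each variable in $\mathbf V\cup\mathbf H$ an arbitrary function of its parents and its own noise, with all noises independent (Pearl, 2009). An intervention replaces some of these functions by constants.

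For $X\in\mathbf V$, let $\mathbf H_X$ be the set of hidden vertices with a directed path to $X$ through hidden vertices only. The *latent projection* $\mathcal G$ (Verma and Pearl, 1990) has vertex set $\mathbf V\cup\mathbf W$. It has an edge $Z\to X$ if $Z$ is a parent of $X$ or of a member of $\mathbf H_X$. It has an edge $Z\leftrightarrow X$ between distinct observed vertices if $\mathbf H_Z\cap\mathbf H_X\ne\emptyset$. Unless stated otherwise, graphical terms refer to $\mathcal G$.

For $\mathbf R\subseteq\mathbf V$, put
$$Q_{\mathbf R}(\mathbf v\mid\mathbf w)=p(\mathbf v_{\mathbf R}\mid \mathrm{do}(\mathbf v_{\mathbf V\setminus\mathbf R}),\mathbf w).$$
Thus $Q_\emptyset=1$, and $Q_{\mathbf V}$ is the observed kernel $p(\mathbf v\mid\mathbf w)$. The model is *positive* if $Q_{\mathbf V}>0$ everywhere.

### 2.2 Districts, Fixing and Intrinsic Sets

Write $\mathcal G_{\mathbf R}$ for the subgraph induced by $\mathbf R\subseteq\mathbf V$. Its components under bidirected edges are the *districts* of $\mathbf R$, and they form the set $\mathcal D(\mathcal G_{\mathbf R})$. We call $\mathbf R$ *connected* if it has exactly one district.

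A vertex $X\in\mathbf R$ is *fixable* in $\mathbf R$ if its district $\mathbf C$ in $\mathcal G_{\mathbf R}$ contains none of its strict descendants in $\mathcal G_{\mathbf R}$. Its Markov blanket $\mathrm{mb}_{\mathbf R}(X)$ consists of the members of $\mathbf R\setminus\{X\}$ that lie in $\mathbf C\cup\mathrm{pa}(\mathbf C)$.

A set is *reachable* if it can be obtained from $\mathbf V$ by deleting fixable vertices one at a time. It is *intrinsic* if it is also connected. The kernels of the nested Markov factorization are computed along such a sequence of deletions by
$$q_{\mathbf V}=p(\mathbf V\mid\mathbf W),\qquad q_{\mathbf R\setminus\{X\}}=\frac{q_{\mathbf R}}{q_{\mathbf R}(X\mid\mathrm{mb}_{\mathbf R}(X))}.\tag{1}$$
Here $q_{\mathbf R}$ is treated as a distribution on $\mathbf R$, with all other arguments held at given values.

## 3 Identification In A Single Transition

The kernels $Q_{\mathbf R}$ obey a product rule and a sum rule.

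**Lemma 1.** *Each $Q_{\mathbf R}$ depends only on $\mathbf R\cup\mathrm{pa}(\mathbf R)$, and is positive if the model is. Let $\mathbf R,\mathbf B\subseteq\mathbf V$ be disjoint.*

*(a) If no bidirected edge joins $\mathbf R$ to $\mathbf B$, then $Q_{\mathbf R\cup\mathbf B}=Q_{\mathbf R}Q_{\mathbf B}$.*

*(b) If no directed edge leads from $\mathbf B$ to $\mathbf R$, then $\sum_{\mathbf v_{\mathbf B}}Q_{\mathbf R\cup\mathbf B}=Q_{\mathbf R}$.*

These rules imply that each step of (1) carries out an intervention.

**Lemma 2.** *In a positive model, $q_{\mathbf R}=Q_{\mathbf R}$ for every reachable $\mathbf R$, whichever sequence of deletions is used.*

When the deletions cannot be completed, the set at which they stop yields a counterexample.

**Lemma 3.** *Suppose every endpoint of a bidirected edge has at least two values. If a district of $\mathbf Y\subseteq\mathbf V$ is not intrinsic, then there are two positive models with the same $Q_{\mathbf V}$ whose kernels $Q_{\mathbf Y}$ differ at every $(\mathbf v,\mathbf w)$.*

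The proofs are in Appendix A.

## 4 PDSEMs With Hidden Variables

### 4.1 A Simple Example

Suppose a surgical stage is repeated until it succeeds. In each attempt, $A=\pm1$ records who operates, and $S=\pm1$ records whether the surgery ends ($+1$) or the stage is repeated ($-1$). The graph has edges $A\to S$ and $A\leftrightarrow S$.

In the first model, $A$ is a fair sign and, independently, $p(s)=\frac12(1+\frac s2)$. In the second, a hidden fair sign $U$ is drawn at each attempt, and
$$p(a\mid u)=\tfrac12\left(1+\tfrac{au}{\sqrt2}\right),\qquad p(s\mid a,u)=\tfrac12\left(1+\tfrac{sau}{\sqrt2}\right).$$

Averaging the product over $u$ gives $p(a,s)=\frac14(1+\frac s2)$, exactly as in the first model. Under $\mathrm{do}(a)$ the first factor is absent, and averaging gives $\frac12$. The counterfactual mean number of attempts is therefore $4/3$ in the first model and $2$ in the second. The proof of Lemma 3 is this calculation with one sign for each bidirected edge.

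### 4.2 The General Case

A PDSEM has states $s^j$, including an initial state $s^1$ and an absorbing state. It has a set $\mathcal T$ of allowed transitions $(i,j)$ out of non-absorbing states. We treat the initial step as one more transition $(0,1)$, from a dummy state with no variables.

Each transition carries a model as in Section 2.1, with latent projection $\mathcal G_{ij}$ and kernels $Q^{ij}_{\mathbf R}$ and $q^{ij}_{\mathbf R}$. This model is run with fresh noise whenever the transition is taken. Srinivasan et al. (2020) make three assumptions.

**Assumption 1.** The fixed vertices of a transition are observed variables of the preceding step.

**Assumption 2.** All transitions into $s^j$ generate the same observed variables $\mathbf V_j$, with the same state spaces.

**Assumption 3.** At a non-absorbing state $s^j$, the next state is given by an observed variable $S_j\in\mathbf V_j$, with values in $\{k:(j,k)\in\mathcal T\}$.

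We also make explicit two conventions that their statement requires.

**Assumption 4.** The model of each transition is positive, and every endpoint of a bidirected edge has at least two values.

Without positivity, a treatment value might never occur, and even an unconfounded effect would not be identified. Without the second convention, a constant $S$ in the graph of Section 4.1 would be identified although $\{S\}$ is not intrinsic. The second convention loses no generality, since constants can be deleted from the graph. States with a single successor are allowed.

An intervention sets $\mathbf A_j\subseteq\mathbf V_j$ to $\mathbf a_j$ at each visit to $s^j$. Let $\mathbf Y_j=\mathbf V_j\setminus\mathbf A_j$. A *history* consists of a walk $j_0=0,j_1=1,j_2,\dots,j_n$ along transitions, together with values $\mathbf v_t$ of $\mathbf V_{j_t}$ such that $\mathbf v_t$ assigns $j_{t+1}$ to $S_{j_t}$ for $1\le t<n$.

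Since each step uses fresh noise, the observed process and the counterfactual process begin with a given history with respective probabilities
$$\prod_{t=1}^nQ^{j_{t-1}j_t}_{\mathbf V_{j_t}}(\mathbf v_t\mid\mathbf v_{t-1})\qquad\text{and}\qquad\prod_{t=1}^nQ^{j_{t-1}j_t}_{\mathbf Y_{j_t}}(\mathbf v_t\mid\mathbf v_{t-1}).\tag{2}$$
The second expression applies to histories that agree with $\mathbf a$. All others have counterfactual probability zero.

These probabilities determine the trajectory laws $p_\infty(\mathbf V)$ and $p_\infty(\mathbf Y(\mathbf a))$, whether or not absorption is certain. We say $p_\infty(\mathbf Y(\mathbf a))$ is *identified* if it is determined by $p_\infty(\mathbf V)$ among PDSEMs that satisfy the assumptions and have the given graphs and observed state spaces.

Call a transition *accessible* if it occurs in some history that agrees with $\mathbf a$. Only these transitions can affect the counterfactual law. In the usual situation, every state can be reached from $s^1$ and no $S_j$ is treated, so all transitions are accessible.

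**Theorem 1** (Srinivasan et al., 2020, Lemma 3). *Under Assumptions 1–4, $p_\infty(\mathbf Y(\mathbf a))$ is identified if and only if, for every accessible transition $(i,j)$ including $(0,1)$, every district of $\mathbf Y_j$ is intrinsic in $\mathcal G_{ij}$. In that case it is given by the second product in (2), with factors*
$$Q^{ij}_{\mathbf Y_j}=\prod_{\mathbf D\in\mathcal D((\mathcal G_{ij})_{\mathbf Y_j})}q^{ij}_{\mathbf D}\big(\mathbf D\mid\mathrm{pa}(\mathbf D)\setminus\mathbf D\big)\tag{3}$$
*evaluated at $\mathbf A_i=\mathbf a_i$ and $\mathbf A_j=\mathbf a_j$.*

This is the infinite product formula of Srinivasan et al., written one history at a time. Without hidden variables, every district is an intrinsic singleton, and (3) reduces to the g-formula for fully observed PDSEMs (their Lemma 2).

## 5 Conclusions

We have derived the identification criterion for PDSEMs from a product rule, a sum rule and one explicit pair of models. The two models are positive, live on the given hidden variable graph, and use the given observed state spaces. Appendix C, which is not needed for Theorem 1, extends the calculation to marginal outcomes in a single graph. The method therefore also proves the whole of the static identification theorem on which the original argument relied.

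# Appendix

## A Proofs

For quantities $f_X$ indexed by vertices, we write $f_{\mathbf R}=\prod_{X\in\mathbf R}f_X$. This convention does not apply to $Q$, $q$ or $\mathbf v$.

### Lemma 1 (product and sum rules)

*Proof.* Substitute the equations of $\mathbf H_X$ into the equation of $X$. This expresses $X$ in terms of $\mathrm{pa}(X)$, the noises of $\mathbf H_X$, and its own noise. Let $k_X$ be the probability, given all hidden noises, that this equation returns $v_X$ when $\mathrm{pa}(X)$ is set according to $(\mathbf v,\mathbf w)$.

Under $\mathrm{do}(\mathbf v_{\mathbf V\setminus\mathbf R})$, the variables in $\mathbf R$ take the values $\mathbf v_{\mathbf R}$ exactly when this event occurs for every $X\in\mathbf R$. These events are independent given the hidden noises, so
$$Q_{\mathbf R}=\mathbb E\prod_{X\in\mathbf R}k_X.\tag{4}$$
This involves only $\mathbf R\cup\mathrm{pa}(\mathbf R)$. The integrand is positive wherever the integrand for $\mathbf V$ is, so $Q_{\mathbf V}>0$ implies $Q_{\mathbf R}>0$.

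In (a), the products $k_{\mathbf R}$ and $k_{\mathbf B}$ depend on disjoint sets of noises, so the expectation factorizes. In (b), sum out $\mathbf B$ in reverse topological order. When $v_X$ is summed, it appears only in $k_X$, which sums to one. $\square$

### Lemma 2 (fixing is intervening)

*Proof.* By induction along the deletions, it suffices to show that
$$Q_{\mathbf R}/Q_{\mathbf R\setminus\{X\}}=Q_{\mathbf R}(X\mid\mathrm{mb}_{\mathbf R}(X))$$
whenever $X$ is fixable in $\mathbf R$. In $\mathcal G_{\mathbf R}$, let $\mathbf C$ be the district of $X$, and let $\mathbf N$ consist of the vertices other than $X$ and its descendants. Fixability says that $\mathbf C\subseteq\mathbf N\cup\{X\}$. Applying Lemma 1(a) to numerators and denominators gives
$$\frac{Q_{\mathbf R}}{Q_{\mathbf R\setminus\{X\}}}=\frac{Q_{\mathbf C}}{Q_{\mathbf C\setminus\{X\}}}=\frac{Q_{\mathbf N\cup\{X\}}}{Q_{\mathbf N}}.\tag{5}$$

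By Lemma 1(b), the last ratio is $Q_{\mathbf R}(X\mid\mathbf N)$. The blanket lies in $\mathbf N$, since a strict descendant of $X$ can neither belong to $\mathbf C$ nor have a child there. The middle ratio shows that the conditional depends on $\mathbf N$ only through the blanket. It therefore equals $Q_{\mathbf R}(X\mid\mathrm{mb}_{\mathbf R}(X))$. $\square$

### Lemma 3 (two positive models)

*Proof.* Let $\mathbf D$ be a district of $\mathbf Y$ that is not intrinsic. Starting from $\mathbf V$, delete fixable vertices outside $\mathbf D$ for as long as possible. This ends at a set $\mathbf F\supsetneq\mathbf D$.

A childless vertex is fixable, so each $Z\in\mathbf F\setminus\mathbf D$ has a child $c(Z)\in\mathbf F$. The topologically last vertex of any district of $\mathbf F$ is also fixable, so every such district meets $\mathbf D$. Since $\mathbf D$ is connected, so is $\mathbf F$. Since $\mathbf D$ is a maximal connected subset of $\mathbf Y$, we have $\mathbf F\not\subseteq\mathbf Y$.

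*The models.* Give each observed $X$ a positive distribution $m_X$. Each $X\in\mathbf F$ has at least two values, so we may give one value mass $\frac12$. Let $\sigma_X(v_X)$ be $+1$ at that value and $-1$ elsewhere. Then $\sigma_X$ has mean zero under $m_X$.

Let $\mathbf C$ be either $\mathbf D$ or $\mathbf F$. For $X\in\mathbf C$, put
$$z_X=\sigma_X\prod_{Z\in\mathbf C\setminus\mathbf D:\;c(Z)=X}\sigma_Z .$$
Each sign from $\mathbf C\setminus\mathbf D$ occurs twice in $z_{\mathbf C}$, so $z_{\mathbf C}=\sigma_{\mathbf D}$.

Attach independent fair signs $U_e$ to the bidirected edges $e$ of $\mathcal G_{\mathbf C}$. With $\theta=2^{-1/|\mathbf C|}$, generate each observed $X$ from
$$k_X=m_X\Big(1+\theta z_X\prod_{e\ni X}U_e\Big)\ \text{ if }X\in\mathbf C,\qquad k_X=m_X\ \text{ otherwise}.$$
Each $k_X$ is positive, and it sums to one over $v_X$ because $\sigma_X$ has mean zero.

To realize this in the given hidden variable graph, let the sign of $X\leftrightarrow Z$ be drawn by a vertex in $\mathbf H_X\cap\mathbf H_Z$. Let every hidden vertex output its own draws together with the values of all its parents. Then each $X$ can read $\mathrm{pa}(X)$ and the signs on its edges.

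*The calculation.* Expanding (4) gives
$$Q_{\mathbf R}=m_{\mathbf R}\sum_{\mathbf B\subseteq\mathbf R\cap\mathbf C}\theta^{|\mathbf B|}z_{\mathbf B}\;\mathbb E\prod_{X\in\mathbf B}\prod_{e\ni X}U_e .$$
The expectation is zero if some edge $e$ has exactly one endpoint in $\mathbf B$, and is one otherwise. Since $\mathbf C$ is connected, only $\mathbf B=\emptyset$ and $\mathbf B=\mathbf C$ can contribute. Hence
$$Q_{\mathbf R}=m_{\mathbf R}\left(1+\tfrac12\,\mathbb I(\mathbf C\subseteq\mathbf R)\,\sigma_{\mathbf D}\right).\tag{6}$$

For $\mathbf R=\mathbf V$, this is positive and is the same for both choices of $\mathbf C$. For $\mathbf R=\mathbf Y$, the two choices differ by $\frac12m_{\mathbf Y}\sigma_{\mathbf D}\ne0$, because $\mathbf D\subseteq\mathbf Y$ and $\mathbf F\not\subseteq\mathbf Y$. $\square$

### Theorem 1 (identification in PDSEMs)

*Proof.* Suppose the condition holds. Lemma 1(a) and Lemma 2 give (3). Every history has positive observed probability. Dividing the probabilities of its one-step extensions by its own recovers $Q^{ij}_{\mathbf V_j}(\cdot\mid\mathbf w)$, for every transition and context that occur in a history. The recursion (1) then computes each $q^{ij}_{\mathbf D}$ in that context. Thus $p_\infty(\mathbf V)$ determines every factor of the second product in (2).

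Suppose the condition fails at an accessible transition $(i,j)$. Form two PDSEMs by placing the two models of Lemma 3 on $(i,j)$, and a common positive model on every other transition. By (2), they have the same observed law.

Take a shortest history that agrees with $\mathbf a$ and uses $(i,j)$. It uses $(i,j)$ only at its last step. Its two counterfactual probabilities in (2) have the same positive factors before that step, and different factors at that step. The counterfactual laws therefore differ. $\square$

## B Countable and Continuous Variables

The proofs apply verbatim to countable state spaces.

If some observed variables are real valued, an intervention may evaluate a density on a null set, so some regularity is needed. We require that these variables have conditional densities given their parents, that every $Q_{\mathbf R}$ in (4) is finite, and that each observed kernel is continuous as well as positive. Theorem 1 then holds, with three adjustments to the proof.

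1. Sums become integrals. Equation (4) is the chain rule given the hidden noises, and Lemma 1 holds pointwise by Tonelli's theorem. For the conditional density in (1), take the version given by the last ratio in (5), which is a ratio of two integrals of $Q_{\mathbf R}$.

2. Ratios of history densities determine each observed kernel almost everywhere on the contexts that occur. By continuity they determine it everywhere on those contexts.

3. In Lemma 3, take $m_X$ to be standard normal for real $X$. Let $\sigma_X$ be the sign of $v_X$, with $\sigma_X(0)=1$, if $X\in\mathbf F\setminus\mathbf D$. Let $\sigma_X=\tanh v_X$ if $X\in\mathbf D$. The derivation of (6) used $\sigma_X^2=1$ only on $\mathbf F\setminus\mathbf D$. On $\mathbf D$ it used only mean zero and $|\sigma_X|\le1$. So (6) holds, and all its kernels are finite, positive and continuous. The two kernels $Q_{\mathbf Y}$ differ for almost every $\mathbf v_{\mathbf Y}$, at every treatment value and context. The counterfactual densities along the chosen walk therefore differ almost everywhere.

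## C Marginal Outcomes In A Single Graph

The following is the theorem of Shpitser and Pearl (2006) and Huang and Valtorta (2006), in the form given by Richardson et al. (2023). As in arXiv:2612.42691, we use several independent signs on each edge.

**Lemma 4.** *Consider positive models as in Section 2.1, with given finite observed state spaces of size at least two. Let $\mathbf A,\mathbf Y\subseteq\mathbf V$ be disjoint, and let $\mathbf K$ consist of $\mathbf Y$ and its ancestors in $\mathcal G_{\mathbf V\setminus\mathbf A}$. Then $p(\mathbf Y(\mathbf a)\mid\mathbf w)$ is determined by $Q_{\mathbf V}$ if and only if every district of $\mathbf K$ is intrinsic. In that case it equals $\sum_{\mathbf v_{\mathbf K\setminus\mathbf Y}}\prod_{\mathbf D\in\mathcal D(\mathcal G_{\mathbf K})}q_{\mathbf D}$, evaluated at $\mathbf A=\mathbf a$.*

*Proof.* By Lemma 1(b), the target is the $\mathbf Y$-margin of $Q_{\mathbf K}$. Sufficiency and the formula follow from Lemma 1(a) and Lemma 2.

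Now let $\mathbf D$ be a district of $\mathbf K$ that is not intrinsic. Construct $\mathbf F\not\subseteq\mathbf K$ and $c$ as in Lemma 3, and choose $m_X,\sigma_X$ as there for every $X\in\mathbf V$. Each $Z\in\mathbf K\setminus\mathbf Y$ has a child $d(Z)\in\mathbf K$. For $X\in\mathbf K$, put
$$\tau_X=\sigma_X\prod_{Z\in\mathbf K\setminus\mathbf Y:\;d(Z)=X}\sigma_Z .$$
Then $\tau_{\mathbf K}=\sigma_{\mathbf Y}$. Under $m_{\mathbf K}$ the $\tau_X$ are independent fair signs, as one sees by revealing them in topological order. Let $b_X=1+\tau_X/2$ for $X\in\mathbf K\setminus\mathbf D$, and let $b_X=1$ otherwise.

Let $\mathbf C$ be $\mathbf D$ or $\mathbf F$. For each $\mathbf J\subseteq(\mathbf C\cap\mathbf K)\setminus\mathbf D$ and $X\in\mathbf C$, define
$$z^{\mathbf J}_X=\Bigg(\prod_{Z\in\mathbf C\setminus(\mathbf D\cup\mathbf J):\;c(Z)=X}\sigma_Z\Bigg)\cdot\begin{cases}\tau_X&\text{if }X\in\mathbf D\cup\mathbf J,\\ \sigma_X&\text{otherwise.}\end{cases}$$
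Then $z^{\mathbf J}_{\mathbf C}=\tau_{\mathbf D}\tau_{\mathbf J}$, and so $\sum_{\mathbf J}2^{-|\mathbf J|}z^{\mathbf J}_{\mathbf C}=\tau_{\mathbf D}b_{\mathbf C}$.

Take independent fair signs $U^{\mathbf J}_e$ on the bidirected edges of $\mathcal G_{\mathbf C}$. Set $k_X=m_Xb_X$ outside $\mathbf C$, and
$$k_X=m_X\Big(b_X+\sum_{\mathbf J}\big(\delta2^{-|\mathbf J|}\big)^{1/|\mathbf C|}\,z^{\mathbf J}_X\prod_{e\ni X}U^{\mathbf J}_e\Big)\quad\text{for }X\in\mathbf C.$$
For a small $\delta>0$, common to both choices of $\mathbf C$, these are positive distributions. They are realized as in Lemma 3.

In the expansion of (4), a term survives only if, for each $\mathbf J$, the set of vertices contributing their $\mathbf J$-summand is empty or all of $\mathbf C$. Hence
$$Q_{\mathbf R}=m_{\mathbf R}b_{\mathbf R}\big(1+\delta\,\mathbb I(\mathbf C\subseteq\mathbf R)\,\tau_{\mathbf D}\big).$$
The two models share $Q_{\mathbf V}$. Their counterfactual means of $\sigma_{\mathbf Y}$ differ by
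$$\delta\sum_{\mathbf v_{\mathbf K}}m_{\mathbf K}b_{\mathbf K}\tau_{\mathbf D}\tau_{\mathbf K}=\delta\prod_{X\in\mathbf K\setminus\mathbf D}\mathbb E_{m}\big[(1+\tau_X/2)\tau_X\big]=\delta\,2^{-|\mathbf K\setminus\mathbf D|}\ne0.\qquad\square$$
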